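# Sharp Step Size Laws for AID-based Bi-level Optimization on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-level learning algorithms compute hypergradients by iterative differentiation (ITD) or by approximate implicit differentiation (AID). The known stability bounds for both resemble the bound for nonconvex SGD. We show that the two methods separate on convex problems. With a quadratic lower level, a convex validation loss, $n$ validation samples and step sizes $\eta_t$, ITD has generalization gap $O(\sum_t\eta_t/n)$. We prove that AID obeys this bound up to a factor $\exp(O(\sum_t\eta_t^2))$, improving the known factor $\exp(O(\sum_t\eta_t))$. For constant step sizes, the gap itself attains the new factor, with one hyperparameter and two training samples. For overparameterized least squares, the deciding quantity is $\sum_t\eta_t^3$. On almost every such label-correction problem, the expected test loss of AID grows like $\exp(\Theta(\sum_t\eta_t^3))$, while that of ITD stays bounded. Thus arbitrarily small constant step sizes diverge, and step sizes of order $t^{-p}$, $0<p\le1$, converge exactly when $p>1/3$.

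**Index Terms.** Bi-level optimization, implicit differentiation, algorithmic stability, step sizes.

## I. Introduction

Many learning procedures fit a model on training data and tune a second set of variables on validation data. Label correction, transfer learning and hyperparameter tuning all take the form

$$
\min_{x\in\mathbb R^{d_x}}\ \frac1n\sum_{i=1}^n f(x,y^*(x),\xi_i),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\frac1q\sum_{j=1}^q g(x,y,\zeta_j). \tag{1}
$$

Here $x$ is the hyperparameter, $y$ is the model, the $\xi_i$ are validation samples, and the $\zeta_j$ are training samples.

Two families of gradient methods are used for (1). ITD retrains the model at every step and differentiates through the training run. AID keeps one running model $y_t$ and applies the implicit function theorem as though $y_t$ were exact.

For a step size schedule $(\eta_t)$, write

$$\Lambda_k=\Lambda_k(T)=\sum_{t\le T}\eta_t^k .$$

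Bao et al. [2] bounded the stability of ITD by reducing it to single-level SGD. Chen et al. [1] pointed out that AID admits no such reduction, because $y_t$ depends on the whole past. They nevertheless proved a bound of the single-level nonconvex form, $e^{O(\Lambda_1)}/n$. They recommend diminishing step sizes and leave the right choice open.

A nonconvex bound is too large to reveal a difference between the two methods. The convex case is a sharper test, since single-level SGD then has no exponential factor [3]. We therefore ask:

*When ITD behaves like convex SGD, does AID do so too? If not, how small must its step sizes be?*

The answer to the first question is no. AID evaluates the loss at a noisy model, and the size of that noise depends on $x$. The implicit gradient ignores this dependence. The hyperparameter can therefore move to where the noise is larger, which makes it move faster. We determine the rate of this feedback. Our contributions are as follows.

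- For convex Lipschitz losses and a quadratic lower level, we prove that AID has stability $O(\Lambda_1e^{O(\Lambda_2)}/n)$ in every dimension. At step size $1/\sqrt T$, this replaces $e^{O(\sqrt T)}/n$ by $O(\sqrt T/n)$.
- For constant step sizes, we prove a matching lower bound on the generalization gap. After $k$ epochs at step size $n^{-1/2}$, the worst-case gap of AID is $e^{\Theta(k)}/\sqrt n$, for $k$ up to order $\log n$. The gap of ITD is $O(k/\sqrt n)$.
- For overparameterized least squares, we prove that the expected test loss of AID is bounded if and only if $\sum_t\eta_t^3<\infty$. This holds for almost every label-correction data set. Under a mild extra condition, the hyperparameters also blow up at the corresponding rate almost surely.

## II. Related Work

**Bi-level optimization.** Ghadimi and Wang [4], Dagréou et al. [5] and Zhou et al. [6] prove convergence rates for stochastic AID. Vicol et al. [7] study how warm starts and truncated hypergradients select a solution of an overparameterized problem. El Khoury et al. [8] study generalization in bi-level least squares with overparameterized networks.

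**Stability and generalization analysis.** Stability was developed by Bousquet and Elisseeff [9] and applied to SGD by Hardt et al. [3]. The closest work is [1], whose algorithm and stability notion we use. Ding et al. [10] and Zhang et al. [11] include convex bi-level problems, but their algorithms have no implicit gradient term. Wang et al. [12] prove lower bounds for ITD and implicit differentiation. Those bounds concern stability, whereas ours concerns the gap.

Yang et al. [13] study compositional gradient descent, a close relative of AID, on convex objectives. They allow nonlinear inner maps, but their stability bound contains terms such as $\eta\sqrt T$ that do not vanish as $n\to\infty$. Attia and Koren [14] showed that Nesterov's method is exponentially unstable on convex losses. That instability is deterministic, while ours comes from lower-level sampling.

**Stochastic approximation.** Constant step sizes create a bias of order $\eta$ [15], [16], and our lower bound turns such a bias into an expansion. Linear stochastic approximation with a stable mean matrix is bounded in mean square at small constant step sizes [17]. Our mean matrix is singular. Li et al. [18] describe how SGD moves along a manifold of minimizers over $\eta^{-2}$ steps. In our least-squares problem, the motion takes $\eta^{-3}$ steps.

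Our proofs use co-coercivity as in [3], a standard change of variables for momentum [19], perturbed Lyapunov functions [20], and Khasminskii's method for the logarithm of the norm [21].

## III. Preliminary

### A. Bi-level Optimization Algorithms

All samples below are drawn uniformly and independently from the two data sets.

**Algorithm 1 (AID [1]).** Start from $x_0,y_0$ and $m_0=0$. For $t=1,\dots,T$, with all derivatives taken at $(x_{t-1},y_{t-1})$:

1. Draw a validation index $i_t$ and training samples $\zeta_t^1,\dots,\zeta_t^{K+2}$.
2. Set $z^0=0$ and $z^k=z^{k-1}-\eta_z\big(\nabla^2_{yy}g(\zeta_t^k)z^{k-1}-\nabla_yf(\xi_{i_t})\big)$ for $k=1,\dots,K$.
3. Set $\Delta_t=\nabla_xf(\xi_{i_t})-\nabla^2_{xy}g(\zeta_t^{K+2})z^K$.
4. Set $y_t=y_{t-1}-\eta_{y_t}\nabla_yg(\zeta_t^{K+1})$.
5. Set $m_t=(1-\eta_{m_t})m_{t-1}+\eta_{m_t}\Delta_t$ and $x_t=x_{t-1}-\eta_{x_t}m_t$.

Output $(x_T,y_T)$.

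**Algorithm 2 (ITD).** At step $t$, run $K$ lower-level SGD steps from $y_0$, obtaining a function $y_t^K(x)$. Take a gradient step of size $\eta_{x_t}$ on $x\mapsto f(x,y_t^K(x),\xi_{i_t})$. Output $(x_T,y_T^K(x_{T-1}))$.

As in the corollaries of [1], the step sizes follow a common schedule:

$$\eta_{x_t}=\alpha\eta_t,\qquad \eta_{y_t}=\eta_t,\qquad \eta_{m_t}=\gamma\eta_t,\qquad \alpha,\gamma>0.$$

### B. Generalization Gap

Fix the training set. For an i.i.d. validation set and a fresh sample $\xi$, the generalization gap of an output $(x,y)$ is

$$\epsilon_{gen}=\mathbb E\Big[f(x,y,\xi)-\frac1n\sum_{i=1}^nf(x,y,\xi_i)\Big].$$

Let $\epsilon_{stab}$ be the largest expected distance between the outputs of two runs that share their random indices and whose validation sets differ in one sample. If $f$ is $L_0$-Lipschitz, then $|\epsilon_{gen}|\le L_0\epsilon_{stab}$ [3, Theorem 2.2].

## IV. Theoretical Analysis

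### A. Basic Assumptions and Definitions

**Assumption IV.1.** The lower level is quadratic in $y$:

$$\nabla_yg(x,y,\zeta)=A_\zeta y-B_\zeta x-b_\zeta,\qquad \mu I\preceq A_\zeta\preceq L_1I,\qquad \|B_\zeta\|\le L_1 .$$

The step size $\eta_z$ and the inner step sizes of ITD lie in $(0,1/L_1]$.

**Assumption IV.2.** Each $f(\cdot,\cdot,\xi)$ is nonnegative, jointly convex and $L_0$-Lipschitz, with an $L_1$-Lipschitz gradient.

These problems satisfy the stability assumptions of [1]. Let $A$ and $B$ be the training averages of $A_\zeta$ and $B_\zeta$, and put

$$\kappa=\frac{L_1}\mu,\qquad J=A^{-1}B,\qquad \varepsilon_K=(1-\mu\eta_z)^K,\qquad \sigma^2=\big\|\mathbb E_\zeta(B_\zeta-A_\zeta J)^\top(B_\zeta-A_\zeta J)\big\|.$$

Thus $J$ is the Jacobian of $y^*$, and $\sigma$ measures how fast the gradient noise at $y^*(x)$ changes with $x$.

Unrolling step 2 gives $z^K=P_t\nabla_yf$, where $\|P_t\|\le1/\mu$ and $\mathbb EP_t=A^{-1}(I-(I-\eta_zA)^K)$. Set $W_t=B_{\zeta_t^{K+2}}^\top P_t$ and $W=\mathbb EW_t$. Then

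$$\Delta_t=\nabla_xf+W_t\nabla_yf,\qquad \|W_t\|\le\kappa,\qquad \|J\|\le\kappa,\qquad \|W-J^\top\|\le\kappa\varepsilon_K. \tag{2}$$

We write $A_t,B_t$ for the matrices used in step 4. The pair $(A_t,B_t)$, the matrix $W_t$ and the index $i_t$ are independent of each other and of the past.

ITD is our baseline. The next statement follows directly from the argument of [3].

**Proposition IV.3.** Under Assumptions IV.1 and IV.2, if $\alpha\eta_t\le1/(\kappa^2L_1)$, then Algorithm 2 has $\epsilon_{stab}\le6\kappa^2L_0\alpha\Lambda_1/n$ for every $K$.

### B. Stability of Algorithm 1

**Theorem IV.4.** Suppose Assumptions IV.1 and IV.2 hold, and

$$\alpha\le\frac{\min\{\mu,\gamma\}}{40L_1\kappa^2},\qquad \eta_t\le\frac1{2\max\{L_1,\gamma\}}. \tag{3}$$

Then Algorithm 1 satisfies

$$\epsilon_{stab}\le\frac{CL_0}n\sum_{t=1}^T\eta_t\exp\Big(\sum_{k=t+1}^T\lambda_k\Big),\qquad \lambda_k=25\alpha\kappa\sigma^2\eta_k^2+3\alpha L_1\kappa^2\varepsilon_K^2\eta_k,$$

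where $C$ depends only on $\mu,L_1,\alpha,\gamma$.

For $K\ge(\log T)/(\mu\eta_z)$ we have $\varepsilon_K\le1/T$, and the bound becomes $O(\Lambda_1e^{O(\Lambda_2)}/n)$. The exponential factor is necessary even when the linear system is solved exactly.

**Theorem IV.5.** Let $\mu=L_1=\eta_z=1$, $L_0=\sqrt2$, $K\ge1$ and $\alpha\le\min\{1,\gamma\}/40$. There are $c,\eta_0>0$, depending only on $\alpha$ and $\gamma$, with the following property. Suppose that

$$\eta_t\equiv\eta\le\eta_0,\qquad n\ge\eta^{-2},\qquad 1\le\eta^2T\le c\log(1/\eta).$$

Then there are a problem satisfying Assumptions IV.1 and IV.2, with $d_x=d_y=1$ and $q=2$, and an initial point, for which Algorithm 1 has

$$\epsilon_{gen}\ge c\,\frac{\eta T}n\,e^{c\eta^2T}.$$

**Remark IV.6.** Some logarithmic limit on $\eta^2T$ is unavoidable. A Lipschitz loss always gives $\epsilon_{stab}=O(\eta T)$, so the exponential factor cannot exceed $O(n)$.

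The convergence theorem of [1] also assumes that the gradient noise at $y^*(x)$ is bounded uniformly in $x$. For a quadratic lower level this forces $\sigma=0$, and Theorem IV.4 then gives the ITD rate for large $K$. Ordinary regression problems have $\sigma>0$, as Section V shows.

### C. Convergence Analysis

We now replace Assumption IV.2 by the squared loss

$$f(x,y,\xi_i)=\tfrac12(\psi_i^\top y-l_i)^2 .$$

Let $\Psi$ be the matrix with rows $\psi_i^\top$, and let $\mathcal X^*=\{x:\Psi y^*(x)=l\}$. Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}W\Psi^\top)^\perp$. Its range consists of the directions in which the expected hypergradient estimate has no component. Put

$$\Sigma_i=\mathbb E\big[\Pi W_t\psi_i\psi_i^\top W_t^\top\Pi\big].$$

**Assumption IV.7.**

1. $\operatorname{rank}J>n$, and every eigenvalue of $\Psi JW\Psi^\top$ has positive real part.
2. Every $\Sigma_i$ is positive definite on the range of $\Pi$.
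3. For some $c>0$ and all $x\in\mathcal X^*$, $\ \mathbb E_\zeta\|\Psi\nabla_yg(x,y^*(x),\zeta)\|^2\ge c(1+\|x\|^2)$.

Condition 1 makes $\mathcal X^*$ an affine space of solutions with zero validation loss. By (2), its eigenvalue requirement holds for large $K$ whenever $\Psi J$ has rank $n$. Conditions 2 and 3 say that the two sources of sampling noise are nondegenerate. Section V verifies all three for almost every label-correction problem.

**Theorem IV.8.** Suppose Assumptions IV.1 and IV.7 hold, and fix $\gamma$. For every sufficiently small $\alpha$ there are $c,C,\eta_0>0$, depending on the problem and on $\alpha,\gamma,\eta_z,K$, with the following property. Take any initial point and any nonincreasing schedule with $\eta_1\le\eta_0$ and $\sum_t\eta_t=\infty$. Then Algorithm 1 satisfies:

**(a)** As $T\to\infty$,

$$c\Lambda_3(T)-O(1)\le\log\big(1+\mathbb E\|x_T\|^2\big)\le C\Lambda_3(T)+O(1).$$

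The same bounds hold with $\|x_T\|^2$ replaced by $\|y_T\|^2$. They therefore hold for the test loss of $y_T$, under any distribution with finite second moments and $\mathbb E\psi\psi^\top\succ0$.

**(b)** If $\sum_t\eta_t^3<\infty$, then almost surely $(x_t,y_t)\to(x_\infty,y^*(x_\infty))$ for some $x_\infty\in\mathcal X^*$.

**(c)** If $\sum_t\eta_t^3=\infty$ and $\sum_t\eta_t^k<\infty$ for some $k$, then $(x_t)$ is almost surely unbounded. If moreover

$$\operatorname{tr}\Sigma_i>2\|\Sigma_i\|\quad\text{for all } i, \tag{4}$$

then almost surely $c\Lambda_3(T)\le\log\|x_T\|\le C\Lambda_3(T)$ for all large $T$.

In contrast, the output of Algorithm 2 is bounded in mean square for every such schedule.

### D. Trade-off in Generalization Ability

Substituting the usual schedules gives the following rules.

**Corollary IV.9.**

1. In Theorem IV.4, let $K\ge(\log T)/(\mu\eta_z)$. The gap is $O(T^{1-p}/n)$ for $\eta_t=\eta_1t^{-p}$ with $1/2<p<1$. It is $O(\log T/n)$ for $p=1$, and $O(\sqrt T/n)$ for constant $\eta=O(1/\sqrt T)$.
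2. Take the parameters of Theorem IV.5, with $\eta=n^{-1/2}$, $T=kn$ and $1\le k\le c\log n$. The worst-case gap of AID lies between $ce^{ck}/\sqrt n$ and $Ce^{Ck}/\sqrt n$. The gap of ITD is $O(k/\sqrt n)$.
3. In Theorem IV.8, let $\eta_t=\eta_1t^{-p}$ with $0<p\le1$. AID converges almost surely if $p>1/3$ and is almost surely unbounded otherwise. For constant $\eta$, its expected test loss is $e^{\Theta(\eta^3T)}$ as $T\to\infty$.

**Table I. Comparison for large $K$.**

| Quantity | ITD | AID, from [1] | AID, this paper |
|---|---|---|---|
| Gap, convex Lipschitz loss | $O(\Lambda_1/n)$ | $e^{O(\Lambda_1)}/n$ | $O(\Lambda_1e^{O(\Lambda_2)}/n)$, attained for constant steps |
| Expected test loss, overparameterized least squares | $O(1)$ | not covered | $e^{\Theta(\Lambda_3)}$ when $\Lambda_3\to\infty$ |

**Remark IV.10.** The validation set hides the divergence for a long time. By (15) below, the expected validation loss is eventually only $O(\eta_1)$ times $1+\mathbb E\|x_T\|^2$.

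### E. Proof Sketch

All three proofs begin by removing the momentum. A finite schedule is continued by repeating its last value.

**Lemma 1.** Suppose $\gamma\eta_t\le1/2$ and $\sum_t\eta_t=\infty$. Define

$$\vartheta_t=\alpha\sum_{s>t}\eta_s\prod_{k=t+1}^s(1-\gamma\eta_k),\qquad u_t=x_t-\vartheta_tm_t .$$

Then $0\le\vartheta_t\le\alpha/\gamma$, and $u_t=u_{t-1}-\tau_t\Delta_t$ for deterministic $\tau_t\in[\alpha\eta_t/2,\,3\alpha\eta_t/2]$. For a constant schedule, $\vartheta_t$ is constant and $\tau_t=\alpha\eta$.

*1) Theorem IV.4.* We compare two runs through $u_t$, $m_t$ and the tracking error $y_t-y^*(x_t)$. Co-coercivity supplies a negative term that absorbs the lag of both $m_t$ and $y_t$. Only the lower-level variance and the squared truncation error remain.

*2) Theorem IV.5.* We place $y^*(x)$ on the flat side of a smoothed hinge loss, at distance of order $\sqrt\eta\,x$ from the bend. The fluctuations of $y_t$ have the same order, so they often cross the bend. The implicit gradient responds by increasing $x$, which also enlarges the fluctuations. The influence of each validation sample then grows at rate $\eta^2$ per step.

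*3) Theorem IV.8.* The position $\Pi u_t$ along the solution set is a martingale. Lower-level noise keeps the validation residuals at size $\sqrt{\eta_t}\,\|\Pi u_t\|$. The martingale therefore has conditional variance of order $\eta_t^3\|\Pi u_t\|^2$.

## V. Example: Label Correction

Give each training pair $(a_j,\tilde l_j)$ its own label correction $x_j$, and fit ridge regression:

$$g(x,y,\zeta_j)=\tfrac12(a_j^\top y-\tilde l_j-x_j)^2+\tfrac\mu2\|y\|^2 .$$

Assumption IV.1 holds for a suitable $L_1$, with $A_{\zeta_j}=a_ja_j^\top+\mu I$ and $B_{\zeta_j}=a_je_j^\top$. As in the data-selection experiment of [1], there is one hyperparameter per training sample.

**Proposition V.1.** Let $2\le n<\min\{q,d_y\}$. For Lebesgue-almost every training and validation set, Assumption IV.7 holds for all sufficiently large $K$. Condition (4) also holds if every leverage score

$$\sup_z\frac{(a_j^\top z)^2}{\sum_k(a_k^\top z)^2}$$

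is below $1/(n+2)$.

For example, Gaussian training features meet the leverage condition with probability tending to one as $q\to\infty$.

## VI. Conclusion

AID and ITD generalize differently on convex problems, because the lower-level noise depends on the hyperparameter. The resulting instability is governed by $\sum_t\eta_t^2$ for worst-case convex losses, and by $\sum_t\eta_t^3$ for nondegenerate overparameterized least squares. In the latter case, diminishing step sizes are necessary.

The upper bounds require a quadratic lower level and a small ratio $\alpha$. Theorem IV.5 covers constant schedules, and all exponents are matched up to constant factors. Nonlinear lower levels and the sharpness of the $\varepsilon_K^2$ term remain open.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A. Proofs of Lemma 1 and the Statements on ITD

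*Lemma 1.* The weights $\gamma\eta_s\prod_{t<k<s}(1-\gamma\eta_k)$, for $s>t$, sum to one. Thus $\gamma\vartheta_t/\alpha$ is a weighted average of the numbers $1-\gamma\eta_s\in[1/2,1]$. Also $\vartheta_{t-1}=(1-\gamma\eta_t)(\vartheta_t+\alpha\eta_t)$. Hence

$$u_t=x_{t-1}-(\vartheta_t+\alpha\eta_t)m_t=u_{t-1}-\gamma\eta_t(\vartheta_t+\alpha\eta_t)\Delta_t .$$

All claims follow with $\tau_t=\gamma\eta_t(\vartheta_t+\alpha\eta_t)$. ∎

*Proposition IV.3.* Given its training samples, $y_t^K$ is affine. It is $\kappa$-Lipschitz, because an inner step of size $h$ maps the bound $\kappa$ to $(1-\mu h)\kappa+hL_1=\kappa$. So $x\mapsto f(x,y_t^K(x),\xi)$ is convex, $2\kappa^2L_1$-smooth and $\sqrt2\kappa L_0$-Lipschitz.

By co-coercivity, the gradient step on this function is nonexpansive. The changed sample is drawn with probability $1/n$, and then adds at most $2\sqrt2\kappa L_0\alpha\eta_t$ to the distance in $x$. Passing to the output costs a factor $1+\kappa\le2\kappa$. ∎

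*ITD in Theorem IV.8.* With the squared loss, ITD is SGD on a finite sum of squares of affine functions. Let $\bar x$ be the minimizer of their average that is closest to $x_0$. Then $x_t-\bar x$ stays in the range of the average Hessian. For small steps, expanding the square gives

$$\mathbb E\|x_t-\bar x\|^2\le(1-c\eta_t)\mathbb E\|x_{t-1}-\bar x\|^2+C\eta_t^2 .$$

So $x_t$ and $y_t^K(x_{t-1})$ are bounded in mean square. ∎

### B. Proof of Theorem IV.4

Condition on all validation indices. In this proof, $x_t,y_t,m_t,u_t$ denote *differences* between the two runs, and $e_t=y_t-Jx_t$. Symbols without subscripts refer to time $t-1$, except that $\eta=\eta_t$. We write $\mathbb E_t$ for expectation given the past.

Put $\Gamma^2=2\kappa^2$. By (2), $\Gamma$ bounds the norms of $(I\ \ W_t)$ and $(I\ \ J^\top)$. By (3),

$$\alpha L_1\Gamma^2\le\min\{\mu,\gamma\}/20. \tag{5}$$

Suppose first that both runs use the same validation sample at step $t$. Let $p$ be the difference of their gradients $\nabla f$. Co-coercivity gives $\langle p,(x,y)\rangle\ge\|p\|^2/L_1$.

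**The hyperparameter.** By Lemma 1, $u_t=u-\tau_t(I\ \ W_t)p$. By (2), $(u,W^\top u)=(x,y)-r$, where

$$\|r\|\le\tfrac\alpha\gamma\Gamma\|m\|+\|e\|+\kappa\varepsilon_K\|u\|.$$

We have $2\langle r,p\rangle\le\|p\|^2/L_1+L_1\|r\|^2$, and (5) gives $\tau_t\Gamma^2\le1/(2L_1)$. Expanding the square therefore yields

$$\mathbb E_t\|u_t\|^2\le\|u\|^2-\frac{\alpha\eta}{4L_1}\|p\|^2+5\alpha\eta L_1\Big(\frac{\alpha^2\Gamma^2}{\gamma^2}\|m\|^2+\|e\|^2+\kappa^2\varepsilon_K^2\|u\|^2\Big). \tag{6}$$

**The momentum.** By convexity of the squared norm,

$$\|m_t\|^2\le(1-\gamma\eta)\|m\|^2+\gamma\eta\Gamma^2\|p\|^2. \tag{7}$$

**The tracking error.** We have $e_t=e'+\alpha\eta Jm_t$, where

$$e'=e-\eta A_te+\eta(B_t-A_tJ)x .$$

The matrix $B_t-A_tJ$ has mean zero, and $\mathbb E_t\|A_te\|^2\le L_1e^\top Ae$. Since $\eta\le1/(2L_1)$,

$$\mathbb E_t\|e'\|^2\le(1-\mu\eta)\|e\|^2+2\sigma^2\eta^2\|x\|^2 .$$

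Young's inequality with parameter $\mu\eta/2$, together with (7), gives

$$\mathbb E_t\|e_t\|^2\le\Big(1-\frac{\mu\eta}2\Big)\|e\|^2+\frac52\sigma^2\eta^2\|x\|^2+\frac{3\alpha^2\eta\Gamma^2}\mu\big(\|m\|^2+\Gamma^2\|p\|^2\big). \tag{8}$$

**Combining the bounds.** Define

$$V_t=\|u_t\|^2+\frac\alpha{8\gamma L_1\Gamma^2}\|m_t\|^2+10\alpha\kappa\|e_t\|^2 .$$

Add (6)–(8) with these weights. The terms in $\eta\|e\|^2$ cancel. The coefficients of $\eta\|p\|^2$ and $\eta\|m\|^2$ are, respectively,

$$-\frac\alpha{8L_1}\Big(1-\frac{240(\alpha L_1\Gamma^2)^2}{\mu^2}\Big),\qquad -\frac\alpha{8L_1\Gamma^2}\Big(1-\frac{40(\alpha L_1\Gamma^2)^2}{\gamma^2}-\frac{240(\alpha L_1\Gamma^2)^2}{\mu^2}\Big).$$

Both are negative by (5). Condition (5) also gives $\|x\|^2\le2\|u\|^2+2(\alpha/\gamma)^2\|m\|^2\le2V$. Hence

$$\mathbb E_tV_t\le\big(1+50\alpha\kappa\sigma^2\eta^2+5\alpha L_1\kappa^2\varepsilon_K^2\eta\big)V\le e^{2\lambda_t}V .$$

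Now suppose that $i_t$ is the index $i^*$ of the changed sample. Relative to the update just analyzed, the difference of the $\Delta_t$ gains a vector $k$ with $\|k\|\le2\Gamma L_0$. This shifts $(u_t,m_t,e_t)$ by $(-\tau_tk,\ \gamma\eta k,\ \alpha\gamma\eta^2Jk)$. By Minkowski's inequality, in both cases,

$$(\mathbb EV_t)^{1/2}\le e^{\lambda_t}(\mathbb EV_{t-1})^{1/2}+CL_0\eta_t\mathbf 1\{i_t=i^*\}.$$

Iterate from $V_0=0$, use $\|(x_T,y_T)\|\le CV_T^{1/2}$, and average over the validation indices. ∎

### C. Proof of Theorem IV.5

Here $o(1)$ refers to $\eta\to0$, uniformly over the allowed $n$ and $T$.

**Step 1: the problem.** Let $\phi(s)=\int_0^s\min\{r_+,1\}\,dr$ be a smoothed hinge loss. Put

$$\theta=\sqrt\eta/25,\qquad x_0=\eta^{-1/5},\qquad y_0=-\theta x_0,\qquad x_{\max}=x_0+2\alpha\eta T+1 .$$

The training set is $\{\pm\frac12\}$, and $\xi$ is uniform on $\{\pm1\}$. Define

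$$g(x,y,\zeta)=\tfrac12\big(y-(\zeta-\theta)x\big)^2,\qquad f(x,y,\xi)=\phi(y)+\phi(x_{\max}-\xi x).$$

Both assumptions hold. We have $B_t=\zeta_t-\theta$ and $W_t=\zeta_t'-\theta$, where $\zeta_t,\zeta_t'$ are independent and uniform on $\{\pm\frac12\}$.

Since $|\Delta_t|\le2$, we have $|m_t|\le2$ and $|x_t|\le x_{\max}-1$. So the second term of $f$ is affine along the whole run, and

$$\Delta_t=W_t\phi'(y_{t-1})-\xi_{i_t}.$$

Let $x_t^\pm,y_t^\pm$ be the runs with $\xi_1=\pm1$ and all other randomness shared. By exchangeability,

$$\epsilon_{gen}=\mathbb E[\xi_1x_T]=\tfrac12\mathbb E[x_T^+-x_T^-].$$

**Step 2: the response to one draw.** Write

$$\phi'(y_{t-1}^+)-\phi'(y_{t-1}^-)=h_t(y_{t-1}^+-y_{t-1}^-),\qquad h_t\in[0,1].$$

When the two points coincide, take $h_t=\mathbf 1\{0<y_{t-1}^+<1\}$. Then $h_t$ is determined by the past.

Given $(h_t)$, the difference of the runs solves a linear recursion, forced at the times $s$ with $i_s=1$. The response to forcing at time $s$ starts from

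$$U_s=2\alpha\eta,\qquad M_s=-2\gamma\eta,\qquad Y_s=0 .$$

With $X_t=U_t+\vartheta M_t$, it satisfies, for $t>s$,

$$
\begin{aligned}
U_t&=U_{t-1}-\alpha\eta W_th_tY_{t-1},\\
M_t&=(1-\gamma\eta)M_{t-1}+\gamma\eta W_th_tY_{t-1},\\
Y_t&=(1-\eta)Y_{t-1}+\eta B_tX_{t-1}.
\end{aligned}
$$

Writing $X_T^{(s)}$ for the final value, superposition gives

$$\epsilon_{gen}=\frac1{2n}\sum_{s=1}^T\mathbb E\big[X_T^{(s)}\mid i_s=1\big]. \tag{9}$$

We claim that, on every sample path,

$$U_t>0,\qquad |M_t|\le(\gamma/\alpha)U_t,\qquad |Y_t|\le4U_t. \tag{10}$$

This holds at $t=s$. If it holds at $t-1$, then $0\le X_{t-1}\le2U_{t-1}$, and

$$U_t\ge(1-4\alpha\eta)U_{t-1},\qquad |Y_t|\le4(1-\tfrac\eta2)U_{t-1},\qquad |M_t|\le\tfrac\gamma\alpha(1-\gamma\eta+4\alpha\eta)U_{t-1}.$$

Since $8\alpha\le\min\{1,\gamma\}$, (10) holds at $t$. In particular, every $X_T^{(s)}$ is nonnegative.

**Step 3: a good event.** Fix $s\le T/4$ and condition on $i_s=1$. Define

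$$\nu_0=-\theta,\qquad \nu_t=(1-\eta)\nu_{t-1}+\eta B_t,\qquad Z_t=h_tY_{t-1}/U_{t-1},\qquad \bar\nu=\eta^{0.45}.$$

The variable $\omega_t=\nu_t+\theta$ is a weighted sum of independent signs. Its variance is at most $\eta/4$, and at least $\eta/10$ for $t\ge1/\eta$. Since $\mathbb E\omega_t^4\le3(\mathbb E\omega_t^2)^2$, Hölder's inequality gives $\mathbb E|\omega_t|\ge(\mathbb E\omega_t^2/3)^{1/2}$. Thus, for $t\ge1/\eta$,

$$\mathbb E(\nu_t)_+\ge\tfrac12\sqrt{\eta/30}-\theta\ge\sqrt\eta/20,\qquad \mathbb E(\nu_t)_+^2\le\eta/4 .$$

Consider the following events:

- **(G1)** $\sum_{T/2<t\le T}(\nu_{t-1})_+\ge T\sqrt\eta/80$.
- **(G2)** $\max_{t\le T}|\nu_t|\le\bar\nu$.
- **(G3)** $\sum_{t<T}|\nu_t|\le CT\sqrt\eta$.
- **(G4)** $\big|\sum_{s<t\le T}\zeta_t'Z_t\big|\le C\sqrt T$.
- **(G5)** In both runs, $\max_{t\le T}\big|\alpha\eta\sum_{k\le t}(\xi_{i_k}-\zeta_k'\phi'(y_{k-1}))\big|\le x_0/4$.

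By the Paley–Zygmund inequality, (G1) has probability at least $1/400$. By Hoeffding's inequality and a union bound, (G2) fails with probability $o(1)$.

For a large absolute $C$, each of (G3) and (G4) fails with probability at most $1/4000$. This follows from Markov's and Chebyshev's inequalities, since $Z_t$ is predictable and $|Z_t|\le4$.

For (G5), condition also on the validation set, and let $\bar\xi$ be its mean. Apart from one bounded term at $k=s$, the sum is $t\bar\xi$ plus a martingale with bounded increments. By Doob's inequality, the maximum in (G5) has overall expectation $O(\eta\sqrt T+\eta T/\sqrt n)=O(\log(1/\eta))$. So (G5) fails with probability $o(1)$.

All five events therefore hold together with probability at least $1/1000$. We work on their intersection from now on.

**Step 4: the slopes $h_t$.** In either run, $r_t=y_t-\nu_tx_t$ satisfies $r_0=0$ and

$$r_t=(1-\eta)r_{t-1}+\alpha\eta\nu_tm_t. \tag{11}$$

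Thus $|r_t|\le2\alpha\bar\nu\le\bar\nu/2$.

By Lemma 1 and (G5), $u_t$ is within $x_0/4$ of $x_0+\alpha\eta\theta\sum_{k<t}\phi'(y_k)$. Also $|x_t-u_t|\le1$, so $x_t\ge x_0/2$. Since $\phi'(y_k)\le|\nu_k|x_k+\bar\nu$ and $\eta\theta T\bar\nu=o(x_0)$,

$$x_t\le2x_0+\alpha\eta\theta\sum_{k<t}|\nu_k|x_k .$$

Gronwall's inequality and (G3) give $x_t\le2x_0e^{C\eta^2T}\le x_0^2$, provided the constant $c$ in the theorem is small enough.

It follows that $|y_t|\le\bar\nu(x_0^2+1)<1$. Moreover, $y_t$ has the sign of $\nu_t$ in both runs whenever $|\nu_t|>\bar\nu/x_0$. Therefore

$$|h_{t+1}\nu_t-(\nu_t)_+|\le\bar\nu/x_0=\eta^{0.65}. \tag{12}$$

**Step 5: growth of the response.** The quantity $R_t=Y_t-\nu_tX_t$ obeys (11) with $M_t$ in place of $m_t$, and $R_s=\alpha\eta\nu_sM_s$. Let a hat denote absolute value divided by $U_t$. Using $U_t\ge(1-4\alpha\eta)U_{t-1}$, we get

$$\hat R_t\le(1-\tfrac\eta2)\hat R_{t-1}+\alpha\eta\bar\nu\hat M_t,\qquad \hat M_t\le(1-\tfrac{\gamma\eta}2)\hat M_{t-1}+2\gamma\eta\hat Y_{t-1}.$$

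By (10), the first inequality gives $\hat R_t\le C\bar\nu$, and hence $\hat Y_t\le C\bar\nu$, for all $t\ge s$. Put $\ell=\lceil\eta^{-3/2}\rceil$. The second inequality then gives $\hat M_t\le C\bar\nu$ for $t\ge s+\ell$. Returning to the first, $\hat R_t\le C\bar\nu^2$ for $t\ge s+2\ell$.

For $t\ge s+2\ell$ we thus have $Y_t/U_t=\nu_t+O(\bar\nu^2)$. By (12),

$$Z_{t+1}\ge(\nu_t)_+-C\eta^{0.65}.$$

Now $U_t/U_{t-1}=1+\alpha\eta(\theta-\zeta_t')Z_t$. Apply $\log(1+r)\ge r-r^2$ with (G1) and (G4), noting that $s+2\ell<T/2$:

$$\log\frac{U_T}{U_s}\ge\alpha\eta\theta\Big(\frac{T\sqrt\eta}{80}-CT\eta^{0.65}-8\ell\Big)-C\eta\sqrt T-C\eta^2T\bar\nu^2\ge c\eta^2T-C .$$

Finally, $X_T\ge U_T/2$ because $\hat M_T=o(1)$. So each term of (9) with $s\le T/4$ is at least $c\eta e^{c\eta^2T}$. The other terms are nonnegative. ∎

### D. Proof of Theorem IV.8

**Step 1: coordinates.** By Assumption IV.7(1), $\Psi J$ maps $\ker\Pi=\operatorname{range}W\Psi^\top$ bijectively onto $\mathbb R^n$. So for each $\bar u\in\operatorname{range}\Pi$ there is a unique $\hat x(\bar u)\in\mathcal X^*$ with $\Pi\hat x(\bar u)=\bar u$. The maps $\hat x$ and $\hat y=y^*\circ\hat x$ are affine.

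For a state $(x,m,y)$, put $u^\circ=\Pi(x-\frac\alpha\gamma m)$ and

$$v=(v^x,v^m,v^y)=(x,m,y)-(\hat x(u^\circ),0,\hat y(u^\circ)).$$

Then $v$ lies in $\mathcal V=\{(x,m,y):\Pi(x-\frac\alpha\gamma m)=0\}$. The linear part of the mean dynamics is

$$M(x,m,y)=\big(-\alpha m,\ \gamma(\tfrac1nW\Psi^\top\Psi y-m),\ Bx-Ay\big),$$

and its range lies in $\mathcal V$.

**Lemma 2.** For small $\alpha$, all eigenvalues of $M$ on $\mathcal V$ have negative real part.

*Proof.* Suppose $(x,m,y)$ is a complex eigenvector in $\mathcal V$ whose eigenvalue has $\operatorname{Re}\lambda\ge0$. Then $(\lambda+\gamma)\Pi m=0$, so $\Pi m=\Pi x=0$. Write $x=W\Psi^\top p$. We have $p\ne0$, since otherwise $y=0$ and $m=0$. Eliminating $y$ and $m$ gives

$$\lambda p=-\alpha\mathcal T(\lambda)p,\qquad \mathcal T(\lambda)=\frac\gamma{n(\lambda+\gamma)}\Psi(\lambda I+A)^{-1}BW\Psi^\top .$$

The matrix $\mathcal T$ is bounded on the closed right half-plane, so $\lambda=O(\alpha)$. Thus $-\lambda/\alpha$ is an eigenvalue of a matrix within $O(\alpha)$ of $\Psi JW\Psi^\top/n$. For small $\alpha$ it has positive real part, a contradiction. ∎

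Let $\bar u_t=\Pi u_t$, with $u_t$ from Lemma 1, and let $G_t=1+\|\bar u_t\|^2$. As before, symbols without subscripts refer to time $t-1$, and $\eta=\eta_t$. Since $m_t$ is a component of $v_t$, we have $\|\bar u_t-u_t^\circ\|\le C\|v_t\|$. Hence

$$x_t=\hat x(\bar u_t)+O(\|v_t\|),\qquad y_t=\hat y(\bar u_t)+O(\|v_t\|). \tag{13}$$

The validation residual $\psi_i^\top y-l_i$ equals $\psi_i^\top v^y$. The algorithm therefore reads

$$\bar u_t=\bar u-\tau_t\Xi_tv,\qquad v_t=v+\eta(Mv+\chi_t+\rho_t), \tag{14}$$

where

$$\Xi_tv=\Pi W_t\psi_{i_t}\psi_{i_t}^\top v^y,\qquad \chi_t=\big(0,0,-\nabla_yg(\hat x(\bar u),\hat y(\bar u),\zeta_t^{K+1})\big).$$

Both have conditional mean zero, and $\|\chi_t\|^2\le CG$. In particular, $\bar u_t$ is a martingale.

The remainder $\rho_t$ has three sources: the centered sampling error in $Mv$, the centered error from replacing $u^\circ$ by $\bar u$ in $\chi_t$, and the term $-\alpha\gamma\eta^2(\Delta_t-m)$ in the update of $x$. Thus

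$$\|\rho_t\|\le C\|v\|,\qquad \|\mathbb E_t\rho_t\|\le C\eta\|v\|.$$

**Step 2: three drift estimates.** By Lemma 2, we can define quadratic forms on $\mathcal V$ by

$$Q(v)=\mathbb E\|\Xi_tv\|^2,\qquad S(v)=\int_0^\infty Q(e^{sM}v)\,ds,\qquad \|v\|_*^2=\int_0^\infty\|e^{sM}v\|^2ds .$$

The derivatives of $S$ and $\|\cdot\|_*^2$ at $v$ in the direction $Mv$ are $-Q(v)$ and $-\|v\|^2$.

By Assumption IV.7(2),

$$Q(v)=\frac1n\sum_i(\operatorname{tr}\Sigma_i)(\psi_i^\top v^y)^2\ge c\|\Psi v^y\|^2 .$$

Since $S(v)=0$ implies $Q(v)=0$, finite dimensionality gives $S\ge cQ$. Assumption IV.7(3) then gives $\mathbb E_tS(\chi_t)\ge cG$.

Expand the squares in (14), using $S(a+b)\ge\frac12S(a)-S(b)$ for the lower bound. For small $\eta_0$,

$$\mathbb E_tG_t=G+\tau_t^2Q(v), \tag{D1}$$

$$\mathbb E_t\|v_t\|_*^2\le(1-c\eta)\|v\|_*^2+C\eta^2G, \tag{D2}$$

$$\eta^2\big(cG-C\|v\|^2\big)\le\mathbb E_tS(v_t)-S(v)+\eta Q(v)\le C\eta^2\big(G+\|v\|^2\big). \tag{D3}$$

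**Step 3: proof of (a).** Put $d_t=\mathbb EG_t$. By (D1), $d_t$ is nondecreasing and at least one. By (D2) and induction,

$$\mathbb E\|v_t\|_*^2\le e^{-c\Lambda_1(t)}\|v_0\|_*^2+C\eta_1d_t .$$

So there is a $t_0$ such that

$$\mathbb E\|v_t\|^2\le C\eta_1d_t\qquad(t\ge t_0). \tag{15}$$

For the upper bound, let $F_t=d_t+C_1\eta_{t+1}\mathbb E\|v_t\|_*^2$ with $C_1$ large. By (D1), (D2) and $\eta_{t+1}\le\eta_t$, we have $F_t\le(1+C\eta_t^3)F_{t-1}$. Hence $\log d_T\le C\Lambda_3(T)+O(1)$.

For the lower bound, let $F_t'=d_t+\frac{\alpha^2}4\eta_{t+1}\mathbb ES(v_t)$. By (15), $d_t\le F_t'\le Cd_t$ for $t\ge t_0$. Since $\tau_t^2\ge\alpha^2\eta_t^2/4$, (D1) and (D3) give, for $t>t_0$,

$$F_t'-F_{t-1}'\ge\eta_t^3\big(cd_{t-1}-C\mathbb E\|v_{t-1}\|^2\big)-C(\eta_t-\eta_{t+1})d_t .$$

For small $\eta_0$, (15) turns this into

$$\big(1+C(\eta_t-\eta_{t+1})\big)F_t'\ge(1+c\eta_t^3)F_{t-1}' .$$

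The differences $\eta_t-\eta_{t+1}$ are summable, so $\log d_T\ge c\Lambda_3(T)-O(1)$.

By (13) and (15), $1+\mathbb E\|x_T\|^2$ is comparable to $d_T$, and $\mathbb E\|y_T\|^2\le Cd_T$, for $T\ge t_0$.

It remains to bound $y_T$ from below. Let $H$ be the linear part of $\hat y$. Its range is $J(\ker\Psi J)$, which is nonzero because $\operatorname{rank}J>n$. By Assumption IV.7(2), $\mathbb E\|H\Xi_tv\|^2\ge cQ(v)$. Orthogonality of martingale increments gives

$$\mathbb E\|\hat y(\bar u_T)\|^2\ge c\sum_{t\le T}\tau_t^2\,\mathbb EQ(v_{t-1})=c(d_T-d_0).$$

With (13) and (15), this yields $\mathbb E\|y_T\|^2\ge cd_T-O(1)$. One plus the test loss is comparable to $1+\|y\|^2$, which completes (a).

**Step 4: the iterates align with the solution set.** Assume that $\sum_t\eta_t^{k+1}<\infty$ for some integer $k\ge1$, as holds in both (b) and (c). We show that

$$w_t:=\|v_t\|_*^2/G_t\to0\quad\text{almost surely}. \tag{16}$$

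Call step $t$ *regular* if $w=w_{t-1}\le1$. Put

$$\delta_t=G_t/G-1,\qquad I_t=\mathbb E_t\delta_t=\tau_t^2Q(v)/G .$$

At a regular step, (14) gives $|\delta_t|\le C\eta\sqrt w$ and $I_t\le C\eta^2w$. For a fixed quadratic form $F$, it also gives $|F(v_t)-F(v)|\le C\eta G$. Consider the increment

$$\frac{F(v_t)}{G_t}-\frac{F(v)}G=\frac{F(v_t)-F(v)-\delta_tF(v)}{G(1+\delta_t)}. \tag{17}$$

At a regular step it is $O(\eta)$, and its conditional mean is $\mathbb E_t[F(v_t)-F(v)]/G+O(\eta^2\sqrt w)$.

Take $F=\|\cdot\|_*^2$ and use (D2). Then $|w_t-w|\le C\eta$ and $\mathbb E_t(w_t-w)\le-c\eta w+C\eta^2$. By Taylor's formula,

$$\mathbb E_tw_t^{2k}\le w^{2k}-c\eta w^{2k}+C_k\eta^2\big(w^{2k-2}+\eta^{2k-2}\big)\le w^{2k}+C_k'\eta^{k+1}.$$

The last inequality holds because the negative term dominates $C_k\eta^2w^{2k-2}$ unless $w^2=O(\eta)$.

Consequently $\min\{w_t,1\}^{2k}+C_k'\sum_{s>t}\eta_s^{k+1}$ is a nonnegative supermartingale. At an irregular step the required inequality is trivial. So $\min\{w_t,1\}$ converges almost surely.

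To identify the limit, fix $\epsilon>0$ and a large $t_1$. On $\{w_{t-1}\ge\epsilon\}$ with $t>t_1$, (D2) gives $\mathbb E_t\|v_t\|_*^2\le(1-c\eta_t/2)\|v_{t-1}\|_*^2$. Also $w_t\ge\epsilon$ implies $\|v_t\|_*^2\ge\epsilon$. Hence

$$\epsilon\,\mathbb P(w_s\ge\epsilon\text{ for }t_1\le s\le t)\le\mathbb E\|v_{t_1}\|_*^2\prod_{s=t_1+1}^t(1-c\eta_s/2)\longrightarrow0 .$$

The limit is therefore zero, which proves (16). Almost surely, all late steps are regular, and $1+\|x_t\|^2$ is eventually comparable to $G_t$ by (13).

**Step 5: proof of (b).** By Step 3, the martingale $\bar u_t$ is bounded in $L^2$, so it converges almost surely. By (16), $v_t\to0$. Now apply (13).

**Step 6: proof of (c).** We use the martingale strong law [22, §§12.13–12.14]: a square-integrable martingale with predictable variance $\langle N\rangle_T$ satisfies $N_T=O(1)+o(\langle N\rangle_T)$ almost surely. We apply it to sums over regular steps, which omit only finitely many terms.

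Put $\hat S_t=S(v_t)/G_t$. By (D3), (16) and (17), for all large $t$,

$$c\eta_t^2\le\mathbb E_t(\hat S_t-\hat S_{t-1})+\eta_tQ(v_{t-1})/G_{t-1}\le C\eta_t^2 .$$

Multiply by $\eta_t$ and sum. The sum $\sum_t\eta_t(\hat S_t-\hat S_{t-1})$ is bounded by summation by parts, since $\hat S_t$ is bounded and $\eta_t$ is monotone. Its martingale part has predictable variance $O(\Lambda_4)$, so that part is $o(\Lambda_3)$. Thus, almost surely for large $T$,

$$c\Lambda_3(T)\le\sum_{t\le T}I_t\le C\Lambda_3(T). \tag{18}$$

Let $t_R$ be the first time that $\|\bar u_t\|+\|v_t\|>R$. By (14), $\bar u_{t\wedge t_R}$ is bounded. By (D1), $\sum_{t\le t_R}\tau_t^2Q(v_{t-1})$ then has finite expectation. The full sum is infinite by (18), so $t_R<\infty$ almost surely. With (16), this shows that $(x_t)$ is unbounded.

Finally, assume (4), and put $\beta=\max_i\|\Sigma_i\|/\operatorname{tr}\Sigma_i<1/2$. Then

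$$\mathbb E_t\langle\bar u,\Xi_tv\rangle^2\le\beta\,G\,Q(v).$$

We have $G\delta_t=-2\tau_t\langle\bar u,\Xi_tv\rangle+\tau_t^2\|\Xi_tv\|^2$, and $\tau_t\|\Xi_tv\|\le C\eta\sqrt G$ at a regular step. Hence $\mathbb E_t\delta_t^2\le(4\beta+C\eta)I_t$. Expanding the logarithm gives

$$(1-2\beta-C\eta)I_t\le\mathbb E_t\log(1+\delta_t)\le I_t,\qquad \mathbb E_t\log^2(1+\delta_t)\le CI_t .$$

By the strong law, $\log G_T$ is eventually comparable to $\sum_{t\le T}I_t$. Equation (18) completes the proof. ∎

### E. Proof of Proposition V.1

For almost every data set:

- $J$ has rank $\min\{q,d_y\}>n$, and $\Psi J$ has rank $n$;
- $a_j^\top A^{-1}\psi_i\ne0$ for all $i,j$;
- $\Psi a_j$ and $l$ are linearly independent for every $j$, which uses $n\ge2$.

Since $W\to J^\top$ as $K\to\infty$, condition 1 holds for large $K$.

If the sample $\zeta_t^{K+2}$ has index $j$, then $W_t\psi_i=(a_j^\top P_t\psi_i)e_j$. Therefore

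$$\Sigma_i=\Pi\operatorname{diag}(d_{i1},\dots,d_{iq})\Pi,\qquad d_{ij}=\tfrac1q\,\mathbb E(a_j^\top P_t\psi_i)^2 .$$

Since $\mathbb EP_t\to A^{-1}$, Jensen's inequality shows that all $d_{ij}$ are positive for large $K$. This proves condition 2.

Since $I-\Pi$ has rank $n$,

$$\operatorname{tr}\Sigma_i\ge\sum_jd_{ij}-n\max_jd_{ij},\qquad \|\Sigma_i\|\le\max_jd_{ij}.$$

The leverage condition gives $\sum_jd_{ij}>(n+2)\max_jd_{ij}$, and (4) follows.

Suppose that condition 3 fails along a sequence $x^k\in\mathcal X^*$. Divide $(x^k,y^*(x^k),1)$ by $\|(x^k,1)\|$ and pass to a subsequential limit $(x,y,\lambda)$. Then $(x,\lambda)\ne0$. With $r_j=a_j^\top y-\lambda\tilde l_j-x_j$, the limit satisfies

$$\Psi y=\lambda l,\qquad \frac1q\sum_jr_ja_j+\mu y=0,\qquad \Psi(r_ja_j+\mu y)=0\ \text{ for all }j .$$

The first and third relations give $r_j\Psi a_j+\mu\lambda l=0$. By linear independence, $\lambda=0$ and every $r_j=0$. The second relation then gives $y=0$, and so $x=0$. This contradicts $(x,\lambda)\ne0$. ∎
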